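# Global Minimizers of the Implicit Euler Discretization of Affine Optimal Control Problems with Index Two DAEs on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit Euler discretization of optimal control problems with index two differential algebraic equations. Dynamics and running cost are affine in the control and the algebraic state, the final state is free, and the algebraic equation defines a compact manifold. Near a nondegenerate bang-bang solution, suitable discrete local minimizers are known to converge with order one. We show that the global minimizers need not follow them. First, for a topological reason, every sufficiently small Euler step has a second solution at a distance of order one. Then we identify the limit. For a residual set of $C^k$ data, the discrete optimal values are either unbounded below or converge to the value of an impulse control problem, whose state may jump along certain chords of the manifold. On a nonempty open set of data this value is finite and smaller than the true one. The order of convergence is one if the mean chord cost is positive and the optimal jumps are nondegenerate. A different, averaged limit arises if the cost does not depend on the algebraic state and the chords are nondegenerate and given by a finite group. For bilinear systems on a sphere with radial constraint force, this limit can run the dynamics backwards in time. Finally, adding a large multiple of a functional that vanishes on all continuous trajectories restores first order convergence to the true value.

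*2020 Mathematics Subject Classification.* 49M25, 49N25, 65L80, 34A09.

*Key words and phrases.* Optimal control, differential-algebraic equation, discrete approximations, spurious solutions, impulse control.

## 1. Introduction

Direct methods replace an optimal control problem by a nonlinear program. Martens and Schneider [13] analyzed this approach for the implicit Euler scheme and index two differential algebraic equations (DAEs)
$$\dot x=a(x)+B(x)y+C(x)u,\qquad 0=g(x),$$
with a running cost that is also affine in $(y,u)$. Under a growth condition on the switching function and a second order condition, they obtain a discrete local minimizer at distance $O(h)$ from a given bang-bang solution.

Their construction confines the discrete variables to a neighborhood of that solution. The nonlinear program itself contains no such restriction. In particular, the algebraic state is unbounded, and a value $y_i$ of size $1/h$ changes both the state and the cost by an amount of order one. This suggests two questions:

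(i) Do the discrete optimal values converge to the optimal value of the continuous problem?

(ii) If not, which problem do the discrete global minimizers solve in the limit?

We study these questions when $M=\{g=0\}$ is compact, as it is for unit norm or orthogonality constraints. The answer to (i) is negative for every such $M$ and all dynamics, already for suitable costs depending only on $x$ (Theorem 3.2). The answer to (ii) involves the *chords* of $M$, that is, the pairs of distinct points $v,w\in M$ with $w-v\in\operatorname{range}B(w)$. For generic data, the discrete values, if bounded below, converge to the value of a problem in which the state may jump along chords (Theorem 3.3). Theorem 3.4 gives order one under additional hypotheses. Costs that do not depend on $y$ are not generic. For them we find the limit when the chords are nondegenerate and come from a finite group, as on the sphere with $B(x)=x$ (Theorem 3.5). None of the results needs second order conditions or a bang-bang structure.

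For ordinary differential equations with Lipschitz data and convex velocity sets, question (i) has a positive answer, since Euler's method approximates the whole set of trajectories, see Dontchev and Farkhi [4]. The implicit scheme is treated under one-sided Lipschitz conditions by Beyn and Rieger [3] and by Mordukhovich and Tian [17]. The error estimates for control-affine problems by Alt et al [1] and Osmolovskii and Veliov [19] concern discrete solutions near a reference solution. The same holds for the results on higher index DAEs by Martens and Gerdts [11, 12] and for [13]. Neuenhofen and Kerrigan [18] give examples in which collocation fails, and they propose a convergent penalty method that also controls the residual between the nodes.

It is well known that discretizations can have spurious solutions, see Iserles et al [8], and that an implicit step for an index two DAE is in general only locally unique, see Hairer and Wanner [7]. McLachlan et al [14] observe jumps to spurious roots in constrained integrators, and Lelièvre et al [10] use multiple projections onto a manifold to generate nonlocal moves in sampling. Porto et al [21] discretize control problems that are impulsive from the outset. We know of no earlier identification of the control problem that the additional roots of a DAE step produce.

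Our tools are classical. The limit problem is an impulse control problem in the sense of Barles [2], the mean chord cost is a minimal ergodic average (cf. Jenkinson [9]), and Section 6 uses averaging over blocks as in Gaitsgory [6].

Section 2 introduces the problems, and Section 3 states the results. Section 4 describes the solutions of one Euler step. The impulsive limit is established in Section 5 and the averaged limit in Section 6, with one combinatorial proof deferred to Appendix A. Section 7 contains two examples.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $T_xM$ for the tangent space. Generic constants $\Gamma,\Gamma_1,\dots$ and the constants in $O(\cdot)$ may depend on the data, but not on the mesh size $h=1/N$. The grid points are $t_i=ih$, and $u_h,y_h$ denote the functions equal to $u_i,y_i$ on $(t_{i-1},t_i]$. A set is *meager* if it is a countable union of nowhere dense sets, and *residual* if its complement is meager.

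## 2. The Control Problem and Its Discretization

### 2.1. The Continuous Problem

Throughout, $g\colon\mathbb R^{n_x}\to\mathbb R^{n_y}$ is a fixed $C^\infty$ map with $1\le n_y<n_x$. We assume that $M:=g^{-1}(0)$ is compact and that $g'$ has full rank on $M$. We also fix $x^0\in M$, a nonempty compact box $U\subset\mathbb R^{n_u}$, and an integer $k\ge2$. Let $\mathcal U$ be the set of measurable functions $[0,1]\to U$, and let
$$f_0(x,y,u)=p(x)+q(x)^\top y+r(x)^\top u,\qquad f(x,y,u)=a(x)+B(x)y+C(x)u .$$
For absolutely continuous $x$ and integrable $y$ we consider
$$\begin{aligned}\text{(OCP)}\qquad&\text{Minimize}&&\varphi(x(1))+\int_0^1f_0(x,y,u)\,dt\\&\text{subject to}&&\dot x=f(x,y,u),\quad 0=g(x),\quad x(0)=x^0,\quad u\in\mathcal U .\end{aligned}$$
Its optimal value is denoted by $V$. In contrast to [13], we allow a terminal cost and prescribe the whole initial state.

Only the values of the coefficients on $M$ matter. The *data space* $\mathcal D$ consists of all tuples $\mathbf d=(a,B,C,p,q,r,\varphi)$ of class $C^k$ on $M$ that satisfy the index two condition: $g'(x)B(x)$ is nonsingular for all $x\in M$. With the $C^k$ norm, $\mathcal D$ is an open subset of a Banach space, so its residual subsets are dense.

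For $\mathbf d\in\mathcal D$ put
$$K:=(g'B)^{-1}g',\qquad \Pi:=I-BK,\qquad Y(x,u):=-K(x)\big(a(x)+C(x)u\big),$$
$$F(x,u):=f(x,Y(x,u),u),\qquad L(x,u):=f_0(x,Y(x,u),u).$$
The matrix $\Pi(x)$ projects onto $T_xM$ along $\operatorname{range}B(x)$, and $F(x,u)\in T_xM$. The constraints of (OCP) are equivalent to $x(0)=x^0$, $u\in\mathcal U$, $y=Y(x,u)$ and
$$\dot x=F(x,u).\tag{2.1}$$
The running cost then equals $L(x,u)$. Both $F$ and $L$ are affine in $u$.

### 2.2. The Implicit Euler Scheme

The discretized problem is
$$\begin{aligned}\text{(DOCP)}\qquad&\text{Minimize}&&J_N:=\varphi(x_N)+h\sum_{i=1}^Nf_0(x_i,y_i,u_i)\\&\text{subject to}&&x_i-x_{i-1}=hf(x_i,y_i,u_i),\quad 0=g(x_i),\quad u_i\in U,\quad i=1,\dots,N,\end{aligned}$$
with $x_0=x^0$. Its feasible points are called *discrete processes*, and its optimal value is $V_N$. For $v,w\in M$ define
$$\Phi(v,w):=\Pi(w)(w-v),\qquad Z(v,w):=K(w)(w-v),\qquad c(v,w):=q(w)^\top Z(v,w).$$
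We have $f=F+B(y-Y)$. Applying $\Pi(x_i)$ and $K(x_i)$ to the difference equation therefore splits it into the *step equation*
$$\Phi(v,w)=hF(w,u)\tag{2.2}$$
for $(v,w,u)=(x_{i-1},x_i,u_i)$, and the formula $y_i=Y(x_i,u_i)+Z(x_{i-1},x_i)/h$. Consequently,
$$J_N=\varphi(x_N)+\sum_{i=1}^N\big[hL(x_i,u_i)+c(x_{i-1},x_i)\big].\tag{2.3}$$
After elimination of $y$, the feasible set is a compact subset of $M^N\times U^N$.

Since $g(v)=g(w)=0$, Taylor's formula gives
$$|Z(v,w)|+|c(v,w)|\le\Gamma|w-v|^2 .\tag{2.4}$$
As $w-v=\Phi(v,w)+B(w)Z(v,w)$, there is $\rho>0$ such that
$$|w-v|\le\rho\quad\Longrightarrow\quad|w-v|\le2|\Phi(v,w)| .\tag{2.5}$$
The number $\rho$ depends only on $g$ and $B$, and we choose it so that it also works for all nearby $B$. A solution of (2.2) is called a *short step* if $|w-v|\le\rho$, and a *long step* otherwise. By (2.5), short steps have length $O(h)$.

## 3. Assumptions and Main Results

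For fixed $v$, the map $\Phi(v,\cdot)$ is a tangent vector field on $M$. At a zero $w$ it has a linearization $\Lambda(v,w)\colon T_wM\to T_wM$. In particular, $\Lambda(v,v)=I$.

**Definition 3.1.** A *chord* is a pair $(v,w)\in M^2$ with $v\ne w$ and $\Phi(v,w)=0$. It is *regular* if $\Lambda(v,w)$ is invertible.

An *impulsive process* $P$ consists of a control $u\in\mathcal U$, times $0=\tau_0\le\tau_1\le\dots\le\tau_{\ell+1}=1$ with $\ell\ge0$, and solutions $\gamma_0,\dots,\gamma_\ell\colon[0,1]\to M$ of (2.1), such that $\gamma_0(0)=x^0$ and
$$(v_j,w_j):=\big(\gamma_{j-1}(\tau_j),\gamma_j(\tau_j)\big)$$
is a chord for $j=1,\dots,\ell$. The process is *regular* if all these chords are regular.

Thus the state $x$ of $P$ follows $\gamma_j$ on $[\tau_j,\tau_{j+1}]$, and several jumps may occur at the same time. By (2.5), all chords are longer than $\rho$, and they form a compact set. The impulse control problem is
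$$\text{(IOCP)}\qquad\text{Minimize}\quad J(P):=\varphi(\gamma_\ell(1))+\sum_{j=0}^\ell\int_{\tau_j}^{\tau_{j+1}}L(\gamma_j,u)\,dt+\sum_{j=1}^\ell c(v_j,w_j).$$
Let $V^{\rm imp}$ be its infimum, and let $V^{\rm reg}$ be the infimum over regular processes. Then $-\infty\le V^{\rm imp}\le V^{\rm reg}\le V$.

A sequence of discrete processes with $N\to\infty$ *converges to $P$* if each of them has exactly $\ell$ long steps, with indices $i_1<\dots<i_\ell$, and
$$t_{i_j}\to\tau_j,\qquad u_h\overset{*}{\rightharpoonup}u\ \text{ in }L_\infty,\qquad\max_{0\le j\le\ell}\ \max_{i_j\le i<i_{j+1}}|x_i-\gamma_j(t_i)|\to0 .$$
Here $i_0:=0$ and $i_{\ell+1}:=N+1$. By (2.4), the measures $y_h\,dt$ then converge weakly\* to $Y(x,u)\,dt+\sum_jZ(v_j,w_j)\delta_{\tau_j}$.

A *chain* of length $\ell$ is a sequence $w_0,\dots,w_\ell$ in which each pair $(w_{j-1},w_j)$ is a chord. Chains of every length exist by Lemma 4.2 below. Let $m_\ell$ be the minimum of $\sum_jc(w_{j-1},w_j)$ over the chains of length $\ell$. Since $m_{\ell+\ell'}\ge m_\ell+m_{\ell'}$, Fekete's lemma allows us to define the *mean chord cost*
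$$\bar c:=\lim_{\ell\to\infty}\frac{m_\ell}{\ell}=\sup_{\ell\ge1}\frac{m_\ell}{\ell}\in\mathbb R.\tag{3.1}$$

For $\kappa\in\mathbb R$, let $\mathbf d_\kappa\in\mathcal D$ be obtained from $\mathbf d$ by the substitution
$$f_0\mapsto f_0+\kappa\,x^\top f,\qquad\varphi\mapsto\varphi-\frac\kappa2\big(|x|^2-|x^0|^2\big).$$
This does not change the cost of any feasible point of (OCP). However, the identity $2w^\top(w-v)=|w|^2-|v|^2+|w-v|^2$ shows that the discrete and impulsive costs become
$$J_N+\frac\kappa2\sum_{i=1}^N|x_i-x_{i-1}|^2\qquad\text{and}\qquad J(P)+\frac\kappa2\sum_{j=1}^\ell|w_j-v_j|^2 .\tag{3.2}$$
The maps $\mathbf d\mapsto\mathbf d_\kappa$ form a continuous one-parameter group of homeomorphisms of $\mathcal D$.

Our first result answers question (i).

**Theorem 3.2.** *Let $\mathbf d\in\mathcal D$.*

(i) *For large $N$, (DOCP) has a global minimizer and at least $2^N$ local minimizers.*

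(ii) *There is a smooth function $p\ge0$ such that the problem with the dynamics of $\mathbf d$, running cost $f_0=p(x)$ and $\varphi=0$ satisfies $V_N=0<V$ for all large $N$.*

(iii) *There is $\kappa_0>0$ such that, for each fixed $\kappa$ and all large $N$,*
$$V_N(\mathbf d_\kappa)\le-N\quad\text{if }\kappa\le-\kappa_0,\qquad\quad|V_N(\mathbf d_\kappa)-V(\mathbf d)|\le\Gamma h\quad\text{if }\kappa\ge\kappa_0 .$$
*In the second case, global minimizers have no long steps.*

The main result concerns question (ii). One part of it uses a reachability assumption.

**(H1)** Every point of $M$ lies on a feasible trajectory of (OCP).

**Theorem 3.3.** *There is a residual set $\mathcal R\subset\mathcal D$ such that every $\mathbf d\in\mathcal R$ has the following properties.*

(i) $\limsup_{N\to\infty}V_N\le V^{\rm imp}$.

(ii) *If $(V_N)$ is bounded below, then $V_N\to V^{\rm imp}$. In this case, every sequence of global minimizers of (DOCP) with $N\to\infty$ has a subsequence converging to a solution of (IOCP).*

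(iii) *We have $\bar c\ne0$. If $\bar c>0$, then $(V_N)$ is bounded below. If $\bar c<0$ and (H1) holds, then $V_N\to V^{\rm imp}=-\infty$.*

*Moreover, the set of data with $\bar c>0$ and $-\infty<V^{\rm imp}<V$ has interior points, and the dynamics $(a,B,C)$ of such a point can be prescribed arbitrarily, subject to the index two condition.*

In particular, $V_N\to V^{\rm imp}$ for all $\mathbf d\in\mathcal R$ satisfying (H1). For individual data we have an error estimate under the following assumption.

**(H2)** (IOCP) has a solution, and all its solutions are regular.

**Theorem 3.4.** *Let $\mathbf d\in\mathcal D$ satisfy $\bar c>0$. If all chords are regular, then (H2) holds. If (H2) holds, then $|V_N-V^{\rm imp}|\le\Gamma h$ for large $N$.*

If $q=0$, then $\bar c=0$, and a positive fraction of the steps of a minimizer may be long. We treat this case under a symmetry assumption on the chords.

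**(H3)** All chords are regular, and there is a finite group $G$ of $C^2$ diffeomorphisms of $M$ such that the chords are exactly the pairs $(v,\alpha v)$ with $v\in M$ and $\alpha\in G\setminus\{\mathrm{id}\}$.

For $\alpha,\beta\in G$ define the tangent vector field
$$F_{\alpha\beta}(\xi,u):=\beta'(\xi)^{-1}\Lambda(\alpha\xi,\beta\xi)^{-1}F(\beta\xi,u).$$
Let $\Theta$ be the set of nonnegative matrices $(\theta_{\alpha\beta})_{\alpha,\beta\in G}$ with total sum one and $\sum_\beta\theta_{\alpha\beta}=\sum_\beta\theta_{\beta\alpha}$ for every $\alpha$. An *averaged control* consists of a measurable $\theta\colon[0,1]\to\Theta$ and controls $u_{\alpha\beta}\in\mathcal U$. Its state solves
$$\dot\xi=\sum_{\alpha,\beta}\theta_{\alpha\beta}F_{\alpha\beta}(\xi,u_{\alpha\beta}),\qquad\xi(0)=x^0 .\tag{3.3}$$
Taking infima over all averaged controls, we set
$$W:=\inf\Big\{\min_{\alpha\in G}\varphi(\alpha\xi(1))+\int_0^1\sum_{\alpha,\beta}\theta_{\alpha\beta}L(\beta\xi,u_{\alpha\beta})\,dt\Big\},\qquad W_c:=\inf\int_0^1\sum_{\alpha,\beta}\theta_{\alpha\beta}\,c(\alpha\xi,\beta\xi)\,dt .$$

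**Theorem 3.5.** *Let $\mathbf d\in\mathcal D$ satisfy (H3), and let $N$ be large. Then $|hV_N-W_c|\le\Gamma\sqrt h$. If $q=0$, then $|V_N-W|\le\Gamma\sqrt h$.*

**Remark 3.6.** Example 7.1 has $W<V^{\rm imp}$, so Theorem 3.3(ii) does not extend to all data. Two cases are not settled here. We do not identify the limit for general data with $q=0$ that violate (H3). We also do not know whether, without (H1), there is a nonmeager set of data for which $(V_N)$ is unbounded below although $V^{\rm imp}$ is finite.

## 4. Solutions of the Euler Step

**Lemma 4.1.** *Let $\Phi(\bar v,\bar w)=0$ and let $\Lambda(\bar v,\bar w)$ be invertible. For $v$ near $\bar v$, $u\in U$ and small $h\ge0$, equation (2.2) has exactly one solution $w=S(v,u,h)$ in a fixed neighborhood of $\bar w$. It is a nondegenerate zero of $\Phi(v,\cdot)-hF(\cdot,u)$. The map $S(v):=S(v,u,0)$ is of class $C^2$ and independent of $u$, and uniformly in $(v,u)$,*
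$$S(v,u,h)=S(v)+h\,\Lambda(v,S(v))^{-1}F(S(v),u)+O(h^2).\tag{4.1}$$

*Proof.* The vector field $\Phi(v,\cdot)-hF(\cdot,u)$ is of class $C^2$ jointly in $w$ and the parameters $(v,h,hu)$. Apply the implicit function theorem in a chart, at the parameter value $(\bar v,0,0)$, and expand in $(h,hu)$. ∎

**Lemma 4.2.** *There is $h_0>0$ such that, for all $h\in[0,h_0]$, $v\in M$ and $u\in U$, equation (2.2) has exactly one short solution and at least one long solution. The short solution is $v+hF(v,u)+O(h^2)$.*

*Proof.* Every short solution lies within $O(h)$ of $v$. Lemma 4.1 at the pairs $(\bar v,\bar v)$, where $S(v)=v$, and the compactness of $M$ give the assertions on short solutions.

Suppose that there is no long solution. Then the vector field $\Phi(v,\cdot)-hF(\cdot,u)$ has exactly one zero on the closed manifold $M$, and this zero is nondegenerate. By the Poincaré–Hopf theorem [15, §6], the Euler characteristic is the sum of the indices of the zeros, so $\chi(M)=\pm1$.

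On the other hand, $\chi(M)$ is congruent modulo two to the top Stiefel–Whitney class of $TM$ evaluated on $M$ [16, Corollary 11.12]. The gradients of the components of $g$ trivialize the normal bundle of $M$. By the Whitney product formula, all Stiefel–Whitney classes of $TM$ of positive degree vanish. Since $\dim M\ge1$, the number $\chi(M)$ is even, a contradiction. ∎

For $h=0$, the lemma says that a chord starts at every point of $M$. From now on we assume $h\le h_0$.

**Lemma 4.3.** *Let $u\in\mathcal U$, let $u_i$ be its mean value on $(t_{i-1},t_i]$, and let $\gamma$ solve (2.1). If $x_\mu,\dots,x_\nu$ are joined by short steps with the controls $u_i$, then*
$$\max_{\mu\le i\le\nu}|x_i-\gamma(t_i)|+\Big|\sum_{i=\mu+1}^\nu\big[hL(x_i,u_i)+c(x_{i-1},x_i)\big]-\int_{t_\mu}^{t_\nu}L(\gamma,u)\,dt\Big|\le\Gamma\big(h+|x_\mu-\gamma(t_\mu)|\big),$$
*where $\Gamma$ depends only on the data.*

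*Proof.* Since $F$ is Lipschitz in $x$ and affine in $u$,
$$\gamma(t_i)=\gamma(t_{i-1})+hF(\gamma(t_{i-1}),u_i)+O(h^2).$$
By Lemma 4.2 the points $x_i$ satisfy the same relation, and the discrete Gronwall inequality bounds the first term. The bound for the second term follows because $L$ is Lipschitz in $x$ and affine in $u$, and because $c(x_{i-1},x_i)=O(h^2)$ by (2.4). ∎

*Proof of Theorem 3.2.* (i) Prescribe for each of the $N$ steps whether it is short or long. By Lemma 4.2, each of the $2^N$ patterns is realized. For small $h$, short steps have length at most $\rho/2$, so the patterns divide the feasible set into $2^N$ disjoint nonempty compact sets. A minimizer of $J_N$ on one of them is a local minimizer of (DOCP), and the best of these is global.

(ii) Choose a smooth $p\ge0$ with $p(x^0)>0$ and $p(x)=0$ for $|x-x^0|\ge\rho/4$. Since $F$ is bounded, $V>0$. Now fix any discrete control, and take a long step whenever $|x_{i-1}-x^0|\le\rho/3$ and a short step otherwise. For small $h$ this gives $|x_i-x^0|\ge\rho/4$ for all $i\ge1$. Hence $V_N=0$.

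(iii) Put $\Gamma_1:=\max|L|+\max|\varphi|$ for the data $\mathbf d$. Then $V\le\Gamma_1$, and (2.3), (2.4) give
$$|J_N|\le\Gamma_1+\Gamma_2\sum_{i=1}^N|x_i-x_{i-1}|^2 .$$
Choose $\kappa_0$ with $(\kappa_0/2-\Gamma_2)\rho^2\ge2\Gamma_1+1$. If $\kappa\le-\kappa_0$, then by (3.2) a process with $N$ long steps costs at most $\Gamma_1-N(2\Gamma_1+1)\le-N$.

If $\kappa\ge\kappa_0$, every process with a long step costs at least $\Gamma_1+1\ge V+1$. By Lemma 4.3, applied to $\mathbf d_\kappa$, the minimal cost without long steps is $V+O(h)$. This proves the assertion. ∎

**Remark 4.4.** Higher order does not remove the obstruction. Consider a stiffly accurate Runge–Kutta method with $s$ stages, positive weights and nonsingular coefficient matrix $A$, such as Radau IIA, with $g=0$ imposed at the stages. For $a=0$ and $C=0$, the stage values of a step from $v$ are the zeros of the vector field
$$\Big(\Pi(X_j)\sum_{l=1}^s(A^{-1})_{jl}(X_l-v)\Big)_{j=1,\dots,s}$$
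on $M^s$. The zero $(v,\dots,v)$ is nondegenerate and $\chi(M^s)=\chi(M)^s$ is even, so there is a second zero.

Take $f_0=-|x-x^0|^2$ and $\varphi=0$, so that $V=0$. If the last stage of the second zero for $v=x^0$ differs from $x^0$, move there and stay. Otherwise repeat this step $N$ times. In both cases, the upper limit of the discrete optimal values is negative.

## 5. Convergence to the Impulse Control Problem

We first compare discrete and impulsive processes with a bounded number of jumps.

**Lemma 5.1.** *For every regular impulsive process $P$ there is $\Gamma$ such that $V_N\le J(P)+\Gamma h$ for large $N$. In particular, $\limsup V_N\le V^{\rm reg}$.*

*Proof.* Put $i_j:=j+\lfloor(N-\ell)\tau_j\rfloor$ for $j=1,\dots,\ell$. For $N\ge\ell$ we have $1\le i_1<\dots<i_\ell\le N$ and $t_{i_j}=\tau_j+O(h)$. Let $S_j$ be the map of Lemma 4.1 at $(v_j,w_j)$, and let $u_i$ be the mean values of $u$. Starting from $x^0$, set
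$$x_{i_j}:=S_j(x_{i_j-1},u_{i_j},h),$$
and take short steps at all other indices.

We show by induction that $x_{i_j}=\gamma_j(t_{i_j})+O(h)$. This is true for $j=0$. If it holds for $j-1$, then Lemma 4.3 gives $x_{i_j-1}=v_j+O(h)$. So $x_{i_j}$ is well defined, and by (4.1) it equals $w_j+O(h)=\gamma_j(t_{i_j})+O(h)$.

By Lemma 4.3, the short steps between $i_j$ and $i_{j+1}$ contribute $\int_{\tau_j}^{\tau_{j+1}}L(\gamma_j,u)\,dt+O(h)$ to (2.3). The step $i_j$ contributes $c(v_j,w_j)+O(h)$, and $x_N=\gamma_\ell(1)+O(h)$. Thus $J_N=J(P)+O(h)$. ∎

**Lemma 5.2.** *A sequence of discrete processes with $N\to\infty$ and a bounded number of long steps has a subsequence that converges to an impulsive process $P$ and satisfies $J_N\to J(P)$. If $P$ is regular, then $J_N\ge V^{\rm imp}-\Gamma h$ along this subsequence.*

*Proof.* Passing to a subsequence, we may assume that there are exactly $\ell$ long steps, that $t_{i_j}\to\tau_j$, and that $u_h\overset{*}{\rightharpoonup}u\in\mathcal U$. Let $\gamma_j^N$ solve (2.1) on $[0,1]$ with control $u_h$ and $\gamma_j^N(t_{i_j})=x_{i_j}$. These functions are uniformly Lipschitz, so we may also assume that $\gamma_j^N\to\gamma_j$ uniformly. Since $F$ is affine in the control, $\gamma_j$ solves (2.1) with control $u$.

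By Lemma 4.3, $x_i=\gamma_j^N(t_i)+O(h)$ for $i_j\le i<i_{j+1}$. Hence
$$(x_{i_j-1},x_{i_j})\to(v_j,w_j):=\big(\gamma_{j-1}(\tau_j),\gamma_j(\tau_j)\big).$$
In the limit, $|w_j-v_j|\ge\rho$, and (2.2) gives $\Phi(v_j,w_j)=0$. We have thus obtained an impulsive process $P$. Lemma 4.3, formula (2.3) and the affinity of $L$ in $u$ yield $J_N\to J(P)$.

Let $P$ be regular, and let $S_j$ be as in the previous proof. By the uniqueness in Lemma 4.1, $x_{i_j}=S_j(x_{i_j-1},u_{i_j},h)$ for large $N$. Define an impulsive process $P_N$ with control $u_h$, jump times $t_{i_j}$, and arcs given by
$$\tilde\gamma_0(0)=x^0,\qquad\tilde\gamma_j(t_{i_j})=S_j\big(\tilde\gamma_{j-1}(t_{i_j})\big).$$
Induction on $j$, using Lemma 4.3 and (4.1), shows that $P_N$ is well defined and that $x_i=\tilde\gamma_j(t_i)+O(h)$ for $i_j\le i<i_{j+1}$. Comparing the costs as in Lemma 5.1, we get $J_N\ge J(P_N)-\Gamma h\ge V^{\rm imp}-\Gamma h$. ∎

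The mean chord cost controls the number of jumps.

**Lemma 5.3.**

(i) *If $\bar c>0$, then $V^{\rm imp}>-\infty$, and there are $\delta,\Gamma>0$ such that, for large $N$, every discrete process with $n$ long steps satisfies $J_N\ge\delta n-\Gamma$.*

(ii) *The set $\{\bar c>0\}$ is open in $\mathcal D$, and $\bar c(\mathbf d_\kappa)\ge\bar c(\mathbf d)+\kappa\rho^2/2$ for $\kappa>0$. The set $\{\bar c=0\}$ is nowhere dense.*

*Proof.* (i) Fix $\ell$ with $m_\ell>0$. By compactness there is $\varepsilon>0$ such that $\sum_{j=1}^\ell c(v_j,w_j)\ge m_\ell/2$ for all points of $M$ satisfying
$$|w_j-v_j|\ge\rho,\quad|\Phi(v_j,w_j)|\le\varepsilon\quad(j\le\ell),\qquad|v_{j+1}-w_j|\le\varepsilon\quad(j<\ell).$$
Indeed, otherwise a limit as $\varepsilon\to0$ would be a chain of cost at most $m_\ell/2$.

For small $h$, every long step satisfies the first two conditions. The short steps of a process have total length at most $\Gamma$, so the third condition fails for at most $\Gamma/\varepsilon$ pairs of successive long steps. Divide the long steps into consecutive groups of $\ell$. All but a bounded number of groups contribute at least $m_\ell/2$ to the sum of the terms $c$ in (2.3). The remaining terms of (2.3) have a bounded sum, by (2.4). This proves the estimate with $\delta=m_\ell/(2\ell)$.

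The same argument applies to the jumps of an impulsive process, since its continuous pieces have total length at most $\max|F|$. Hence $V^{\rm imp}>-\infty$.

(ii) Since $\rho$ is locally uniform in the data, limits of chains for convergent data are chains. So each $m_\ell$ is lower semicontinuous on $\mathcal D$, and by (3.1) so is $\bar c$. Thus $\{\bar c>0\}$ is open.

Passing to $\mathbf d_\kappa$ adds $\kappa w^\top(w-v)$ to the cost of a chord $(v,w)$. For $\kappa>0$, it therefore adds at least $\frac\kappa2(\ell\rho^2-\max_M|x|^2)$ to the cost of a chain of length $\ell$. This gives the inequality. It follows that $\{\bar c=0\}$ lies in the boundary of the open set $\{\bar c>0\}$, and this boundary is nowhere dense. ∎

Two obstacles remain. A chord that is not regular may disappear for $h>0$, and bounded values $V_N$ do not imply a bounded number of long steps. The next two lemmas remove these obstacles for generic data.

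**Lemma 5.4.** *The equality $V^{\rm reg}=V^{\rm imp}$ holds on a residual subset of $\mathcal D$.*

*Proof.* A nondegenerate zero of a vector field persists under $C^1$-small perturbations, and solutions of (2.1) depend continuously on the data and the initial value. Hence a regular process persists under small changes of $\mathbf d$, with the same control and jump times and with nearly the same cost. So $V^{\rm reg}\colon\mathcal D\to[-\infty,\infty)$ is upper semicontinuous. The points of continuity of a semicontinuous function form a residual set [5]. Let $\mathbf d$ be such a point, and let $P$ be any impulsive process for $\mathbf d$. It suffices to show that $V^{\rm reg}(\mathbf d)\le J(P)$.

The vectors $z_j:=Z(v_j,w_j)$ are nonzero, because $B(w_j)z_j=w_j-v_j$. Choose $e\in\mathbb R^{n_y}$ with $e^\top z_j\ne0$ for all $j$. Choose also a smooth tangent vector field $X$ on $M$ that vanishes at each of the finitely many points $w_j$ and has linearization $I$ there. Let $\mathbf d^\varepsilon$ be the data with the same cost functions as $\mathbf d$ and with
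$$f^\varepsilon(x,y,u):=f(x,y,u)+\varepsilon X(x)\,e^\top\big(y-Y(x,u)\big).$$
This function is affine in $(y,u)$ with $C^k$ coefficients, and $B^\varepsilon=B+\varepsilon Xe^\top$. Since $g'X=0$, we have $\mathbf d^\varepsilon\in\mathcal D$, and $K,Y,F,L,Z,c$ are unchanged. On the other hand,
$$\Phi^\varepsilon(v,w)=\Phi(v,w)-\varepsilon X(w)\,e^\top Z(v,w).$$
Thus $P$ is an impulsive process for $\mathbf d^\varepsilon$ with the same cost, and
$$\Lambda^\varepsilon(v_j,w_j)=\Lambda(v_j,w_j)-\varepsilon(e^\top z_j)I .$$
These maps are invertible for all small $\varepsilon\ne0$. Hence $V^{\rm reg}(\mathbf d^\varepsilon)\le J(P)$ for such $\varepsilon$. Letting $\varepsilon\to0$ and using continuity at $\mathbf d$ completes the proof. ∎

Let $\mathcal B$ be the set of data with $\inf_NV_N>-\infty$, where $V_N:=+\infty$ if (DOCP) is infeasible. The following proof uses the translation argument for sets with the Baire property, cf. [20, Chapter 4].

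**Lemma 5.5.** *The set $\mathcal E:=\{\mathbf d\in\mathcal B\mid\mathbf d_{-1/m}\notin\mathcal B\text{ for all }m\in\mathbb N\}$ is meager.*

*Proof.* The feasible set of (DOCP) lies in the compact set $M^N\times U^N$ and has a closed graph with respect to $\mathbf d$. The cost (2.3) is jointly continuous. So each $V_N$ is lower semicontinuous, and $\mathcal B$ and $\mathcal E$ are Borel sets.

By (3.2), $V_N(\mathbf d_\kappa)$ is nondecreasing in $\kappa$. If $\mathbf d\in\mathcal E$ and $\kappa>0$, then $\mathbf d_{\kappa-1/m}\in\mathcal B$ for $m\ge1/\kappa$, so $\mathbf d_\kappa\notin\mathcal E$. Thus $\mathcal E$ is disjoint from its image $\mathcal E_\kappa$ for every $\kappa>0$.

Suppose that $\mathcal E$ is not meager. Being a Borel set, it is then residual in some nonempty open set $\mathcal O$, and $\mathcal E_\kappa$ is residual in $\mathcal O_\kappa$. For small $\kappa>0$ the open set $\mathcal O\cap\mathcal O_\kappa$ is nonempty. By Baire's theorem it contains a point of $\mathcal E\cap\mathcal E_\kappa$, a contradiction. ∎

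*Proof of Theorem 3.3.* Let $\mathcal R$ be the set of data outside $\mathcal E$ with $V^{\rm reg}=V^{\rm imp}$ and $\bar c\ne0$. It is residual by Lemmas 5.3–5.5. Assertion (i) follows from Lemma 5.1.

(ii) Since $\mathbf d\in\mathcal B\setminus\mathcal E$, there is $\varepsilon>0$ with $\mathbf d_{-\varepsilon}\in\mathcal B$. If a global minimizer for $\mathbf d$ has $n$ long steps, then (3.2) gives
$$\frac\varepsilon2\rho^2n\le V_N(\mathbf d)-V_N(\mathbf d_{-\varepsilon}).$$
By (i), the right hand side is bounded above for large $N$. So Lemma 5.2 applies to every sequence of global minimizers. Along the resulting subsequence,
$$V^{\rm imp}\le J(P)=\lim V_N\le V^{\rm reg}=V^{\rm imp}.\tag{5.1}$$
Thus $P$ solves (IOCP). Since we may start from any subsequence, $V_N\to V^{\rm imp}$.

(iii) For $\bar c>0$, apply Lemma 5.3(i). Let $\bar c<0$ and assume (H1). Take a chain of length $\ell$ and cost $m_\ell$. Follow a trajectory of (OCP) to its first point, perform all $\ell$ jumps at that time, and continue with any control. By (3.1), this process costs at most $\max|L|+\max|\varphi|+\ell\bar c$. Hence $V^{\rm imp}=-\infty$, and (i) gives $V_N\to-\infty$.

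For the last assertion, let $\mathbf d$ be the data of Theorem 3.2(ii) with the prescribed dynamics. For $\tilde{\mathbf d}$ near $\mathbf d$, fix a control and jump along a chord whenever $|x-x^0|\le\rho/3$. Each jump ends at a distance greater than $2\rho/3$ from $x^0$, so the number of jumps is bounded uniformly in $\tilde{\mathbf d}$.

As $\tilde{\mathbf d}\to\mathbf d$, the cost of this process tends to zero, while $V(\tilde{\mathbf d})\to V(\mathbf d)>0$ by Gronwall's inequality. By (3.2), there are therefore $\kappa>0$ and an open neighborhood $\mathcal O$ of $\mathbf d$ such that $V^{\rm imp}<V$ on $\mathcal O_\kappa$. Since $\bar c(\mathbf d)=0$, Lemma 5.3 shows that $\bar c>0$ and $V^{\rm imp}>-\infty$ near $\mathbf d_\kappa$. Thus $\mathbf d_\kappa$ is the required interior point. ∎

*Proof of Theorem 3.4.* If all chords are regular, or if (H2) holds, then $V^{\rm reg}=V^{\rm imp}$. By Lemmas 5.1 and 5.3(i), global minimizers have a bounded number of long steps. Hence (5.1) applies, and every limit of global minimizers provided by Lemma 5.2 solves (IOCP). In particular, (H2) holds if all chords are regular.

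Under (H2), Lemma 5.1 gives $V_N\le V^{\rm imp}+\Gamma h$. Suppose that $N(V^{\rm imp}-V_N)\to\infty$ along a subsequence. A further subsequence of global minimizers converges to a solution of (IOCP), which is regular. This contradicts the last assertion of Lemma 5.2. ∎

## 6. Convergence to the Averaged Problem

In this section we assume (H3). A *controlled walk* is a sequence $\alpha_0=\mathrm{id},\alpha_1,\dots,\alpha_N$ in $G$ together with controls $u_1,\dots,u_N\in U$. Divide $\{1,\dots,N\}$ into blocks of consecutive indices, each containing between $\sqrt N$ and $4\sqrt N$ of them. For a block $\mathcal I$, let $T_{\mathcal I}$ be the union of the intervals $(t_{i-1},t_i]$, $i\in\mathcal I$. A controlled walk and an averaged control *match* if
$$\Bigg|\,h\sum_{\substack{i\in\mathcal I\\(\alpha_{i-1},\alpha_i)=(\alpha,\beta)}}(1,u_i)-\int_{T_{\mathcal I}}\theta_{\alpha\beta}\,(1,u_{\alpha\beta})\,dt\,\Bigg|\le\Gamma_0h\tag{6.1}$$
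for all blocks $\mathcal I$ and all $\alpha,\beta\in G$. The following lemma is proved in Appendix A.

**Lemma 6.1.** *There is a constant $\Gamma_0$, depending only on $G$ and $U$, with the following properties. Every controlled walk is matched by an averaged control. Every averaged control is matched by a controlled walk, whose final element $\alpha_N$ can be prescribed.*

*Proof of Theorem 3.5.* The zeros of $\Phi$ are the pairs $(v,\alpha v)$, $\alpha\in G$. They form a compact set on which $\Lambda$ is invertible, and the points $\alpha v$ have mutual distances greater than $\rho$. Every limit of solutions of (2.2) as $h\to0$ is such a zero. Hence, by Lemma 4.1, for small $h$ equation (2.2) has exactly one solution near each $\alpha v$ and no others, and (4.1) holds uniformly.

Discrete processes therefore correspond bijectively to controlled walks as follows. Given $x_{i-1}=\alpha_{i-1}\xi_{i-1}$, let $x_i$ be the solution near $\alpha_i\xi_{i-1}$, and put $\xi_i:=\alpha_i^{-1}x_i$. Applying $\alpha_i^{-1}$ to (4.1) gives
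$$\xi_i=\xi_{i-1}+hF_{\alpha_{i-1}\alpha_i}(\xi_{i-1},u_i)+O(h^2),\qquad\xi_0=x^0 .\tag{6.2}$$
By (2.3),
$$hJ_N=h\sum_{i=1}^Nc(\alpha_{i-1}\xi_{i-1},\alpha_i\xi_{i-1})+O(h),\tag{6.3}$$
and, if $q=0$,
$$J_N=\varphi(\alpha_N\xi_N)+h\sum_{i=1}^NL(\alpha_i\xi_{i-1},u_i)+O(h).\tag{6.4}$$

Consider a matching pair, and let $\xi(\cdot)$ solve (3.3). Let $H_{\alpha\beta}(\xi,u)$ stand for $F_{\alpha\beta}(\xi,u)$, $L(\beta\xi,u)$ or $c(\alpha\xi,\beta\xi)$. Each of these functions is Lipschitz in $\xi$ and affine in $u$. Denote by $e_{\mathcal I}$ the distance between $\xi_i$ and $\xi(t_i)$ at the left endpoint of $T_{\mathcal I}$. This interval has length $O(\sqrt h)$, and both states move by $O(\sqrt h)$ on it. Freezing the states at the left endpoint and using (6.1), we obtain
$$\Big|h\sum_{i\in\mathcal I}H_{\alpha_{i-1}\alpha_i}(\xi_{i-1},u_i)-\int_{T_{\mathcal I}}\sum_{\alpha,\beta}\theta_{\alpha\beta}H_{\alpha\beta}(\xi,u_{\alpha\beta})\,dt\Big|\le\Gamma\big(h+\sqrt h\,e_{\mathcal I}\big).\tag{6.5}$$

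For $H_{\alpha\beta}=F_{\alpha\beta}$, this and (6.2) bound the distance at the end of the block by $(1+\Gamma\sqrt h)e_{\mathcal I}+\Gamma h$. There are at most $\sqrt N$ blocks, so all these distances are $O(\sqrt h)$. Summing (6.5) over the blocks, we find that the sums in (6.3) and (6.4) differ by $O(\sqrt h)$ from the integrals in the definitions of $W_c$ and $W$, respectively. Furthermore,
$$\varphi(\alpha_N\xi_N)=\varphi(\alpha_N\xi(1))+O(\sqrt h).$$
All constants are independent of the matching pair.

The first part of Lemma 6.1 now gives the lower bounds for $hV_N$ and $V_N$. The second part, with $\alpha_N$ chosen to minimize $\varphi(\alpha\xi(1))$, gives the upper bounds. ∎

**Corollary 6.2.** *Let $g(x)=(|x|^2-1)/2$, $B(x)=x$ and $q=0$. Suppose that $F$ is odd in $x$ and that $L$ and $\varphi$ are even in $x$. Then $V_N=W+O(\sqrt h)$, where $W$ is the infimum of*
$$\varphi(\xi(1))+\int_0^1\big[sL(\xi,u)+(1-s)L(\xi,\tilde u)\big]\,dt$$
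*over all $u,\tilde u\in\mathcal U$ and measurable $s\colon[0,1]\to[0,1]$, subject to*
$$\dot\xi=sF(\xi,u)-(1-s)F(\xi,\tilde u),\qquad\xi(0)=x^0 .$$

*Proof.* Here $\Phi(v,w)=(w^\top v)w-v$. Its zeros are $w=\pm v$, and $\Lambda(v,\pm v)=\pm I$. So (H3) holds with $G=\{\pm1\}$, and $F_{\alpha\beta}=\alpha\beta F$ because $F$ is odd. Put $s=\theta_{1,1}+\theta_{-1,-1}$, which can take any value in $[0,1]$. Since $F$ and $L$ are affine in the control, the controls with $\alpha=\beta$ can be replaced by their weighted mean $u$, and the others by their weighted mean $\tilde u$. Now apply Theorem 3.5. ∎

The corollary covers attitude kinematics in unit quaternions with a radial constraint force and an even cost. There $x$ and $-x$ describe the same attitude, so a jump between them has no physical effect. Nevertheless, each such jump moves the attitude backwards along the flow for one time step.

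## 7. Examples

**Example 7.1.** Let $R$ be the rotation of $\mathbb R^2$ by $\pi/2$, let $e_1,e_2$ be the standard basis, and let $\omega\in[0,1]$ and $\kappa\in\mathbb R$. Consider
$$\begin{aligned}&\text{Minimize}&&\int_0^1\big[(e_2^\top x)^2+\omega\,e_1^\top x+\kappa y\big]\,dt\\&\text{subject to}&&\dot x=uRx+yx,\quad0=\tfrac12(|x|^2-1),\quad x(0)=e_1,\quad u(t)\in[\tfrac12,1].\end{aligned}$$
With $x=(\cos\vartheta,\sin\vartheta)$, the constraints give $y=0$ and $\dot\vartheta=u$. The running cost is $\psi(\vartheta)=\sin^2\vartheta+\omega\cos\vartheta$. Since $2\cos1>1$, we have $\psi'>0$ on $(0,1]$ and $\psi''>0$ on $[0,\frac12]$. Hence, for every $\kappa$, the unique optimal control is $\hat u\equiv\frac12$, and
$$V=\tfrac12(1-\sin1)+2\omega\sin\tfrac12 .$$
The switching function $\int_t^1\psi'(s/2)\,ds$ has only a simple zero at $t=1$, and the second variation $\int_0^1\psi''(t/2)\,\delta\vartheta(t)^2\,dt$ is nonnegative. Thus Assumptions (A1)–(A4) of [13] are satisfied.

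The chords are the pairs $(v,-v)$. They are regular, and each costs $2\kappa$. The discrete problem has three regimes.

(i) Let $\kappa>0$. On the antipodal arc the running cost is $\sin^2\vartheta-\omega\cos\vartheta$, which is increasing on $[0,1]$ and at most $\psi(\vartheta)$. So the best process with jumps has a single jump at $t=0$ and $u\equiv\frac12$. Theorem 3.4 gives
$$V_N=V-\max\big\{0,\,4\omega\sin\tfrac12-2\kappa\big\}+O(h).$$

(ii) Let $\kappa=\omega=0$. Jumps do not change the cost, so $V^{\rm imp}=V>0$. However, Corollary 6.2 with $s\equiv\frac12$ and $u=\tilde u$ gives $V_N\to0$. This can also be seen directly. The step equation reads $\sin(\vartheta_i-\vartheta_{i-1})=hu_i$, and alternating the increments $\arcsin(h/2)$ and $\pi-\arcsin(h/2)$ yields $0\le V_N\le h^2/4$.

(iii) Let $\kappa<0$. Then $W_c=2\kappa$, and Theorem 3.5 gives $V_N/N\to2\kappa$.

**Example 7.2.** Consider the attitude kinematics
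$$\dot X=X([u]_\times+y),\qquad0=X^\top X-I,$$
where $X\in\mathbb R^{3\times3}$, the algebraic state $y$ is a symmetric matrix, and $[u]_\times$ is the skew-symmetric matrix associated with $u\in U\subset\mathbb R^3$. We regard $g$ as a map into the symmetric matrices. Then $g'(X)[Xy]=2y$, so the index two condition holds on $M=O(3)$. Assume that $0\in U$, and let the cost be $\int_0^1p(X)\,dt$.

For $u_i=0$, the Euler step is $X_{i-1}=X_i(I-hy_i)$. For every symmetric orthogonal matrix $Q$, it is solved by $X_i=X_{i-1}Q$ and $y_i=(I-Q)/h$. Every rotation is a product of two half-turns, and hence every element of $O(3)$ is a product of two such matrices $Q$. The discrete system can therefore reach any point of $M$ in two steps and stay there. Consequently,
$$V_N=\min_{O(3)}p+O(h),$$
however small the control set is. The additional constraint $\det X_i>0$ merely replaces $O(3)$ by $SO(3)$ in this formula.

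## Appendix A. Proof of Lemma 6.1

We regard the pairs $(\alpha,\beta)$ as the edges of the complete directed graph on $G$, including loops. Consider a block $\mathcal I$ with $b$ indices, so that $T_{\mathcal I}$ has length $bh$. All constants below depend only on $G$ and $U$.

Let a controlled walk be given. Close its part in $\mathcal I$ by one additional edge with an arbitrary control, and let $n_{\alpha\beta}$ count the occurrences of $(\alpha,\beta)$ in the closed walk. A closed walk enters each vertex as often as it leaves it, so $\theta_{\alpha\beta}:=n_{\alpha\beta}/(b+1)$ defines an element of $\Theta$. Let $u_{\alpha\beta}\in U$ be the mean of the controls used on the edge $(\alpha,\beta)$, chosen arbitrarily if $n_{\alpha\beta}=0$. Use these constant values on $T_{\mathcal I}$. The added edge and the factor $b/(b+1)$ each cause an error $O(h)$ in (6.1). This proves the first assertion.

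Conversely, let an averaged control be given, and let $\bar\theta\in\Theta$ be the mean of $\theta$ on $T_{\mathcal I}$. Let $\bar u_{\alpha\beta}\in U$ be the $\theta_{\alpha\beta}$-weighted mean of $u_{\alpha\beta}$ on this interval, chosen arbitrarily if $\bar\theta_{\alpha\beta}=0$. The integral in (6.1) then equals $bh\,\bar\theta_{\alpha\beta}(1,\bar u_{\alpha\beta})$.

If a nonzero nonnegative matrix has each row sum equal to the corresponding column sum, then its support contains a simple directed cycle, possibly a loop. Subtracting the largest possible multiple of this cycle and repeating, we obtain
$$\bar\theta=\sum_\sigma\lambda_\sigma\mathbf 1_\sigma,\qquad\lambda_\sigma\ge0,\qquad\sum_\sigma\lambda_\sigma|\sigma|=1 .$$
Here $\sigma$ runs through the finitely many simple cycles, $\mathbf 1_\sigma$ is the indicator of the edges of $\sigma$, and $|\sigma|$ is their number.

Start at the vertex where the previous block ended, or at $\mathrm{id}$ in the first block. Traverse each cycle $\sigma$ exactly $\lfloor b\lambda_\sigma\rfloor$ times, entering it through one connecting edge. The resulting walk has $b+O(1)$ edges. Truncate it, or extend it by loops, so that it has exactly $b$ edges. In the last block, redirect the final edge to the prescribed vertex. Each edge $(\alpha,\beta)$ now occurs $b\bar\theta_{\alpha\beta}+O(1)$ times. Using the control $\bar u_{\alpha\beta}$ at each occurrence gives (6.1). ∎
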